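# Recovering a Step Resource from the Total Population in a One-Dimensional Logistic Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether the total equilibrium population in the logistic diffusion model, known as a function of the dispersal rate, determines the resource. We answer this for nonnegative step resources on a given interval with no-flux boundary conditions. Each nonconstant step resource shares its population curve with exactly one other step resource, which is obtained from it by reflections. When the number of steps is bounded, finitely many dispersal rates suffice. For bang-bang step resources, the order of the pieces is invisible in the small-dispersal expansion, so it must be read from exponentially small terms. To do this, we determine the analytic relations among these terms and then rebuild the resource one patch at a time.

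## 1. Introduction

### 1.1. Problem Statement

Let $\Omega=(0,L)$. A species with dispersal rate $\mu>0$, living on a resource $m\in L^\infty(\Omega)$, is at equilibrium when its density solves

$$\mu\theta''+\theta(m-\theta)=0\ \text{ in }\Omega,\qquad \theta'(0)=\theta'(L)=0,\qquad \theta>0. \tag{1.1}$$

We always assume that $m\ge0$ and $m\not\equiv0$. The basic result on (1.1) is due to Cantrell and Cosner [3].

**Theorem A.** *For each $\mu>0$, problem (1.1) has exactly one solution $\theta_{m,\mu}$, and $\theta_{m,\mu}\le\|m\|_\infty$.*

The total population is $F_\mu(m)=\int_\Omega\theta_{m,\mu}$. We call $\mu\mapsto F_\mu(m)$ the *population curve* of $m$. Lou [11] showed that this curve detects heterogeneity.

**Theorem B.** *$F_\mu(m)\to\int_\Omega m$ as $\mu\to0$ and as $\mu\to\infty$. If $m$ is not constant, then $F_\mu(m)>\int_\Omega m$ for all $\mu>0$.*

The curve never exceeds $3\int_\Omega m$ [2], and it can have several local maxima [10]. Much work concerns the resources that make it largest, for which Mazari, Nadin and Privat [12] proved the following.

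**Theorem C.** *Every maximizer of $F_\mu$ among resources with $0\le m\le1$ and prescribed mean in $(0,1)$ is bang-bang, that is, the characteristic function of a measurable set.*

Heo and Lee [8] studied such resources by cutting $\Omega$ at the critical points of $\theta_{m,\mu}$. Suppose that $m$ is a monotone characteristic function on each resulting block. Then

$$F_\mu(m)=\int_\Omega m+\sqrt\mu\,\sum_iH(l_i,b_i), \tag{1.2}$$

where $H$ is their advantage function, and $l_i$ and $b_i$ are the rescaled length and resource of the $i$-th block.

The sum in (1.2) does not refer to the order of the blocks, although the blocks themselves move with $\mu$. This suggests our question: *does the population curve remember the sizes of the pieces of a resource and the order in which they are arranged?*

The closest uniqueness results that we know use other data. Cristofol and Roques [5, 13] recover the growth rate in the parabolic model from time-dependent measurements of the density at known locations. Inverse bifurcation problems, such as that of Iwasaki and Kamimura [9], use a curve of steady states, but the unknown is the reaction law. We have not found an earlier result that recovers the resource from total equilibrium populations.

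### 1.2. Main Results

Let $\mathcal S_N$ be the set of nonnegative, nonzero step functions on $\Omega$ with at most $N$ steps, and let $\mathcal S=\bigcup_N\mathcal S_N$. Functions that agree almost everywhere are identified. The class $\mathcal S$ contains all bang-bang resources of bounded variation.

One ambiguity cannot be avoided. Let $\bar m$ be the even $2L$-periodic extension of a nonconstant $m\in\mathcal S$, and let $2L_0$ be its least period. We set

$$m^\dagger=\bar m(\cdot+L_0)\big|_\Omega .$$

Thus $m^\dagger$ is obtained by reversing $m$ on each of the $L/L_0$ consecutive intervals of length $L_0$, and $m^\dagger\neq m$. If $m$ is not symmetric about $L/2$, then $m^\dagger$ is its mirror image. If $m$ is the characteristic function of a centered interval, then $m^\dagger$ places half of that interval at each end of $\Omega$. For constant $m$ we put $m^\dagger=m$.

**Theorem 1** (Recovery of the resource). *Let $m\in\mathcal S$. Let $\tilde m$ be either an element of $\mathcal S$ or the characteristic function of a measurable set of positive measure. Then $F_\mu(\tilde m)=F_\mu(m)$ for all $\mu$ in some nonempty open interval if and only if $\tilde m=m$ or $\tilde m=m^\dagger$.*

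The number, heights and lengths of the steps are all unknown, and no genericity is assumed. We say that a set of dispersal rates *determines* $\mathcal S_N$ if any $m,\tilde m\in\mathcal S_N$ with equal total populations at these rates satisfy $\tilde m\in\{m,m^\dagger\}$.

**Theorem 2** (Finitely many dispersal rates). *For each $N$ there is an integer $K(N)$ such that any $K(N)$ distinct dispersal rates determine $\mathcal S_N$. Moreover, every $(\mu_1,\dots,\mu_{4N-1})$ outside a closed null subset of $(0,\infty)^{4N-1}$ determines $\mathcal S_N$.*

Both theorems concern exact data, and our $K(N)$ is not explicit. We do not know whether Theorem 1 holds for all bounded resources.

Section 2 expresses the population through one exponentially small number for each patch. Section 3 finds the analytic relations among these numbers. Theorems 1 and 2 are proved in Sections 4 and 5.

## 2. Patch Equations

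By even reflection, we may work on the circle $\mathbb T=\mathbb R/2L\mathbb Z$, where Theorem A also holds. Until the proof of Theorem 1, resources are functions on $\mathbb T$, not necessarily even, and $F_\mu(m)=\int_{\mathbb T}\theta$. We write $\varepsilon=\sqrt\mu$. The first lemma is standard (see [11]).

**Lemma 1.** *The map $\mu\mapsto\theta\in H^2(\mathbb T)$ is real analytic. As $\mu\to0$, we have $\theta\to m$ in $L^2$ and $\mu\int(\theta')^2\to0$. Moreover,*

$$F_\mu(m)-\int m=\mu\int(\theta'/\theta)^2. \tag{2.1}$$

*Proof.* Dividing the equation by $\theta$ and integrating gives (2.1). The operator $\mu\partial_x^2+m-\theta$ has principal eigenvalue $0$. Hence the linearization $\mu\partial_x^2+m-2\theta$ is invertible, which gives analyticity. Also $\int(m-\theta)\phi^2\le\mu\int(\phi')^2$ for smooth $\phi$. Since $\int\theta(m-\theta)=0$,

$$\int(m-\theta)^2=\int m(m-\theta)\le\mu\int(\phi')^2+\|m\|_\infty\|m-\phi^2\|_{L^1}.$$

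So $\theta\to m$ in $L^2$, and $\mu\int(\theta')^2=\int\theta^2(m-\theta)\to0$. ∎

Now let $m$ be a nonconstant step resource. A maximal interval on which $m$ is constant is a *patch* if the value is positive, and a *gap* if it is zero. A patch $s$ has height $m_s$ and length $b_s$, and we put $B_s=b_s\sqrt{m_s}$.

On an interval where $m=c$, the quantity $h=\mu(\theta')^2-\frac23\theta^3+c\theta^2$ is constant. Averaging it and using Lemma 1 shows that $h\to c^3/3$. We write $h=m_s^3(\frac13-e_s)$ on a patch and $h=-g$ on a gap. Then $e_s$ and $g$ are real analytic for $\varepsilon>0$ and tend to $0$ with $\varepsilon$.

Consider an end of the patch $s$ at which the adjacent value of $m$ is $rm_s$. Since $\theta\in C^1$, the value $\sigma$ of $\theta/m_s$ at this end satisfies

$$\sigma^2=\frac{1+r+r^2}{3}+\frac{\hat e-e_s}{1-r},\qquad \hat e=\begin{cases}r^3e_{s_+}&\text{next to a patch }s_+,\\ g/m_s^3&\text{next to a gap.}\end{cases} \tag{2.2}$$

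Thus $\sigma\to\sigma_r:=\sqrt{(1+r+r^2)/3}\ne1$.

The map $z\mapsto1+6z/(1-z)^2$ is an increasing diffeomorphism from $(-1,1)$ onto $(-\frac12,\infty)$. It takes the value $\sigma_r$ at

$$\zeta(r)=\tanh\Big(\frac14\log\frac{1+2\sigma_r}{3}\Big).$$

The function $\zeta$ is strictly increasing on $[0,\infty)$ and has the sign of $r-1$. For $0<r<1$ we have $\sigma_{1/r}=\sigma_r/r$, so $(1+2\sigma_r)(1+2\sigma_{1/r})\ge(1+2\sigma_r/\sqrt r)^2>9$. Therefore

$$|\zeta(r)|<\zeta(1/r)\qquad(0<r<1). \tag{2.3}$$

On a patch, $u=\theta/m_s$ as a function of $X=\sqrt{m_s}\,x/\varepsilon$ solves

$$u''=u^2-u,\qquad (u')^2=W(u)-e,\qquad W(u)=\tfrac23u^3-u^2+\tfrac13, \tag{2.4}$$

with $e=e_s$. We solve (2.4) with the classical $q$-expansion of the Weierstrass function [14, Ch. I]. Let $E_2=1-24q-\cdots$, $E_4=1+240q+\cdots$ and $E_6=1-504q-\cdots$ be the Eisenstein series. For $|q|<|z|<1$, the function

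$$\wp=\frac{E_2}{12}+\sum_{j\ge1}\frac{j\,(z^j+(q/z)^j)}{1-q^j}$$

satisfies $(z\partial_z\wp)^2=4\wp^3-\frac1{12}E_4\wp+\frac1{216}E_6$. Put

$$A=E_4^{-1/4},\qquad \mathcal U(z,q)=\tfrac12+6A^2\wp,\qquad M=\tfrac12(1+A^2E_2)=1-72q+\cdots .$$

Then $X\mapsto\mathcal U(z\exp(\pm AX),q)$ solves (2.4) with $e=\frac16(1-A^6E_6)=144q+\cdots$.

We use $v=A-1=-60q+\cdots$ as the basic variable. The quantities $q$, $e$, $M$ and

$$\delta=\sqrt6\,(\tfrac13-e)^{-1/4}$$

are holomorphic functions of $v$ near $0$, and each has nonzero derivative at $0$. For small $\varepsilon$ we define $v_s$ by $e(v_s)=e_s$.

**Lemma 2.** *Let $r_\pm$ and $\sigma_\pm$ refer to the two ends of a patch $s$. Let $z_\pm$ be the solution of $\mathcal U(z,q(v_s))=\sigma_\pm$ near $\zeta(r_\pm)$. For small $\varepsilon$,*

$$q(v_s)=z_-z_+\exp\big(-B_s(1+v_s)/\varepsilon\big),$$

$$\int_s\theta=m_sb_sM(v_s)+\varepsilon\sqrt{m_s}\,\big(\psi(z_-,v_s)+\psi(z_+,v_s)\big),$$

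*where $\psi=6A\sum_{j\ge1}(z^j-(q/z)^j)/(1-q^j)$.*

*Proof.* Let the patch be $0<X<l=B_s/\varepsilon$, and let $q=q(v_s)$. Uniformly for real $z$ with $|q|<|z|<1$,

$$\mathcal U(z,q)=1+6A^2\Big(\frac z{(1-z)^2}+\frac{q/z}{(1-q/z)^2}\Big)+O(q). \tag{2.5}$$

By uniqueness for the initial value problem, $u(X)=\mathcal U(z_-\exp(\pm AX),q)$ for one choice of sign, as long as the argument stays in the annulus. By (2.5), $\mathcal U$ becomes infinite or negative when $z$ or $q/z$ approaches $\pm1$. Since $u$ is positive and bounded, the argument stays in the annulus for $0\le X\le l$.

As $l\to\infty$, the sign must be negative, and $z^*=z_-\exp(-Al)\to0$. Since $u(l)\to\sigma_{r_+}$, formula (2.5) gives $q/z^*\to\zeta(r_+)\neq0$. The symmetry $\mathcal U(q/z,q)=\mathcal U(z,q)$ now yields $q/z^*=z_+$. This is the first formula. The second follows by integrating the series term by term. ∎

For power series, $O(f)$ will denote a multiple of $f$.

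**Lemma 3.** *There are universal constants $\omega_0,\eta_0>0$ with the following property. Let a gap of length $a$ lie between patches with heights $m_\pm$ and variables $v_\pm$. For small $\varepsilon$ we have $g=k^6$, where $k$ is a convergent power series in $(\varepsilon,v_-,v_+)$ of the form*

$$k=\frac{\omega_0\,\varepsilon}{a+\varepsilon\sum_\pm m_\pm^{-1/2}\delta(v_\pm)}+O(\varepsilon^8). \tag{2.6}$$

*The population of the gap is $-\eta_0\varepsilon k+\varepsilon\Psi(g,v_-,v_+)$, where $\Psi$ is holomorphic at $0$.*

*Proof.* In the variable $X=x/\varepsilon$ we have $\theta''=\theta^2$ and $(\theta')^2=\frac23\theta^3-g$. By (2.2), the end values satisfy $\theta_\pm^2=m_\pm^2(\frac13-e(v_\pm))+g/m_\pm$. They have positive limits, while the mean of $\theta$ over the gap tends to $0$. So $\theta$ has an interior minimum, and $g=\frac23(\min\theta)^3>0$.

Put $k=g^{1/6}$. Computing the length of the gap, and rescaling the integral from $\min\theta$ to $\infty$, gives

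$$\frac a\varepsilon=\frac{\omega_0}k-I_--I_+,\qquad I_\pm=\int_{\theta_\pm}^\infty\frac{du}{\sqrt{\frac23u^3-g}} . \tag{2.7}$$

Here $I_\pm$ is holomorphic in $(g,v_\pm)$ and equals $m_\pm^{-1/2}\delta(v_\pm)$ at $g=0$. The implicit function theorem, applied to $k=\omega_0\varepsilon/(a+\varepsilon I_-+\varepsilon I_+)$, gives (2.6).

For the population, integrate the identity $\theta=3(\theta'/\theta)'-3g\theta^{-2}$. The boundary terms are holomorphic in $(g,v_\pm)$. Splitting the remaining integral as in (2.7), we find that $3g\int\theta^{-2}dX$ equals $\eta_0k$ plus a holomorphic function of $(g,v_-,v_+)$. ∎

Each patch $s$ has two *links*, which lead to the next patch in either direction (possibly $s$ itself). Suppose that a link leads from $s$ to $s_+$ across a gap of length $a\ge0$. Its *type* is

$$\tau=(\ell,r)=\big(a\sqrt{m_s},\ m_{s_+}/m_s\big).$$

It is a *direct link* if $\ell=0$, in which case $r\ne1$, and a *gap link* otherwise. The reversed link has type $(\ell\sqrt r,1/r)$.

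**Lemma 4.** *There are convergent power series $Z_\tau(\varepsilon,v,v')$, depending only on $\tau$, and a convergent power series $\Phi$, depending on $m$, with the following properties. For small $\varepsilon$ we have $F_\mu(m)=\Phi(\varepsilon,(v_s)_s)$. If the links of $s$ have types $\tau_1,\tau_2$ and lead to $s_1,s_2$, then*

$$q(v_s)=Z_{\tau_1}(\varepsilon,v_s,v_{s_1})\,Z_{\tau_2}(\varepsilon,v_s,v_{s_2})\exp\big(-B_s(1+v_s)/\varepsilon\big). \tag{2.8}$$

*(i) For a direct link, $Z_\tau$ does not depend on $\varepsilon$, $Z_\tau(0)=\zeta(r)$, and $\partial_{v'}Z_\tau(0)\ne0$.*

*(ii) For a gap link, with $y=r^{-1/2}$,*

$$\log\frac{Z_\tau}{Z_*(v)}=\frac{c_1(v)\,\varepsilon^6}{\big(\ell+\varepsilon\delta(v)+\varepsilon y\delta(v')\big)^6}+\frac{c_2(v)\,\varepsilon^{12}}{\ell^{12}}+O(\varepsilon^{13}). \tag{2.9}$$

*Here $Z_*,c_1,c_2$ do not depend on $\tau$, $Z_*(0)=\zeta(0)$, and $c_1(0)c_2(0)\ne0$.*

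*(iii) $\Phi(0,v)=\sum_sm_sb_sM(v_s)$, and the coefficient of $\varepsilon^3$ in $\Phi$ is*

$$\eta_0\omega_0\sum_{\rm gaps}a^{-2}\sum_\pm m_\pm^{-1/2}\delta(v_\pm).$$

*Proof.* Define $Z_\tau$ by $\mathcal U(Z_\tau,q(v))=\sigma$, with $\sigma$ as in (2.2). For a direct link we take $\hat e=r^3e(v')$, and (i) follows. For a gap link we take $\hat e=(k/\sqrt{m_s})^6$. This depends only on the type, because $k/\sqrt{m_s}$ solves (2.7) with $(a,m_-,m_+)$ replaced by $(\ell,1,r)$. Lemma 2 gives (2.8).

Expanding $\log(-Z_\tau)$ to second order in $\hat e$ and inserting (2.6) gives (2.9). At $v=0$, the derivative of $\log(-Z_\tau)$ with respect to $\hat e$ is $-\frac12(\sigma^2W(\sigma))^{-1/2}$, where $\sigma^2=\frac13+\hat e$. Hence $c_1(0)\ne0$. The derivative of $\sigma^2W(\sigma)$ at $\sigma=1/\sqrt3$ is $\frac{10}{27}-\frac2{3\sqrt3}\neq0$. Hence $c_2(0)\ne0$.

Finally, add the populations in Lemmas 2 and 3. Since $g=O(\varepsilon^6)$, we obtain

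$$\Phi=\sum_sm_sb_sM(v_s)+\varepsilon\Psi_0(v)-\eta_0\varepsilon\sum_{\rm gaps}k+O(\varepsilon^7)$$

for some series $\Psi_0$. Now (iii) follows from (2.6). ∎

By (2.8), the $v_s$ are exponentially small, so the full asymptotic series of $F_\mu(m)$ as $\mu\to0$ is $\Phi(\varepsilon,0)$. For a bang-bang step resource, the construction shows that $\Phi(\varepsilon,0)$ depends only on $\int m$ and the unordered list of gap lengths. The lengths of the patches and their order must therefore be read from the $v_s$.

## 3. Relations among the Exponentially Small Terms

When the $B_s$ are commensurable, many monomials in the $v_s$ have the same size and could cancel. The next lemma shows that the $v_s$ nevertheless behave like independent variables, once certain of them are grouped together.

**Lemma 5.** *Let $S$ be a finite set, let $B_s>0$, and let $U_s$ be units of the ring $\mathcal O=\mathbb C\{\varepsilon,(v_s)_{s\in S}\}$ of convergent power series. Let $\gamma(\varepsilon)=(\varepsilon,v(\varepsilon))$ be a real analytic curve, defined for small $\varepsilon>0$, which tends to $0$ and satisfies*

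$$v_s=U_s(\varepsilon,v)\exp\big(-B_s(1+v_s)/\varepsilon\big)\qquad(s\in S). \tag{3.1}$$

*Then there are an equivalence relation $\sim$ on $S$, a variable $\xi_C$ for each class $C$, and convergent series $V_s(\varepsilon,\xi)=\xi_{[s]}(1+O(\varepsilon))$ such that:*

*(i) each class $C$ contains an element $s$ with $V_s=\xi_C$;*

*(ii) $f\in\mathcal O$ vanishes along $\gamma$ if and only if $f(\varepsilon,V(\varepsilon,\xi))\equiv0$;*

*(iii) if $s\sim s'$, then $B_s=B_{s'}$ and*

$$\frac{U_s(\varepsilon,V)}{U_{s'}(\varepsilon,V)}=\frac{V_s}{V_{s'}}\exp\Big(B_s\frac{V_s-V_{s'}}\varepsilon\Big).$$

The passage to constant coefficients in Step 1, and the use of residues in Step 2, follow Ax's proof of the functional Schanuel conjecture [1]. For the standard facts on analytic germs and normalization, see [7].

*Proof.* The germs that vanish along $\gamma$ for small $\varepsilon$ form an ideal $\mathfrak p$. It is prime because $\gamma$ is analytic, and it contains neither $\varepsilon$ nor any $v_s$. Let $Y\subset\mathbb C^{1+|S|}$ be the irreducible analytic germ that it defines. Then $Y$ contains $\gamma(\varepsilon)$ for small $\varepsilon$.

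*Step 1: Linear relations among differentials.* The closed forms

$$\omega_s=d\log(v_s/U_s)+B_s\,d\big((1+v_s)/\varepsilon\big)$$

pull back to zero on $\gamma$. By (3.1), $v_s/\varepsilon\to0$ along $\gamma$, so the matrix $\big(v_s\,\omega_s(\partial_{v_j})\big)_{s,j}$ tends to the identity there. Hence $d\varepsilon$ and the $\omega_s$ form a basis of the $1$-forms with coefficients in the local ring $\mathcal O_{\mathfrak p}$. Let $D$ and $D_s$ be the dual vector fields. They commute, since the forms are closed.

We have $(Df)\circ\gamma=(f\circ\gamma)'$. Thus $D$ preserves $\mathfrak p\mathcal O_{\mathfrak p}$, and it induces a derivation of the field $\mathbb K=\mathcal O_{\mathfrak p}/\mathfrak p\mathcal O_{\mathfrak p}$ whose constants are $\mathbb C$.

For $f\in\mathfrak p\mathcal O_{\mathfrak p}$ we have $df\equiv\sum_s(D_sf)\,\omega_s$ modulo $\mathfrak p$. By the Jacobian criterion, the vectors $(D_sf)_s$ form a subspace of $\mathbb K^S$ of dimension $\operatorname{codim}Y$. This subspace is stable under $D$, because $DD_sf=D_sDf$.

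Take its basis in reduced row echelon form. The derivative of a basis vector lies in the subspace and vanishes in all pivot positions, so it is zero. The basis is therefore constant. Its complex span $\mathcal R\subset\mathbb C^S$ has dimension $\operatorname{codim}Y$, and

$$\sum_sn_s\omega_s=0\quad\text{on }Y^\circ\qquad(n\in\mathcal R). \tag{3.2}$$

Here $Y^\circ$ is the set of regular points of $Y$ where $\varepsilon\prod_sv_s\ne0$. We choose a small representative of $Y$ for which $Y^\circ$ is connected.

*Step 2: The fiber over $\varepsilon=0$.* Let $\widetilde Y$ be the normalization of $Y$. It contains $Y^\circ$ and has a single point $o$ over the origin. Call a holomorphic disc in $\widetilde Y$ *good* if it lies in $Y^\circ$ except possibly for its center. Every point of $\widetilde Y$ is the center of a good disc. Since $\widetilde Y$ is normal, a meromorphic function with no pole on any good disc is holomorphic.

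For $n\in\mathcal R$ put $R_n=\sum_sn_sB_s(1+v_s)/\varepsilon$. On a good disc, (3.2) reads

$$dR_n=-\sum_sn_s\,d\log(v_s/U_s).$$

The right side has at most a simple pole, so $R_n$ has no pole. Taking residues then gives

$$\sum_sn_s\nu_s=0, \tag{3.3}$$

where $\nu_s\ge0$ is the order of vanishing of $v_s$ at the center.

It follows that $R_n$ is holomorphic on $\widetilde Y$. Hence $\sum_sn_sB_s(1+v_s)=0$ on $Y_0=Y\cap\{\varepsilon=0\}$. Define

$$\Pi=\Big\{p\in\mathbb C^S:\ \sum_sn_sB_sp_s=0\ \text{ for all }n\in\mathcal R\Big\}.$$

Evaluating at the origin shows that $\mathbf 1=(1,\dots,1)\in\Pi$, and then $Y_0\subset\Pi$. Since $\dim Y_0=\dim Y-1=|S|-\dim\mathcal R=\dim\Pi$, the germs $Y_0$ and $\Pi$ are equal.

Consider the sets $\{s:p_s=0\}$ with $p\in\Pi$. They are closed under intersection, as generic linear combinations show. They are also closed under complement. Indeed, for small $p\in\Pi$, take a good disc centered over $(0,p)$. By (3.3) the vector $(\nu_s/B_s)_s$ lies in $\Pi$, and it vanishes exactly where $p$ does not.

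These sets therefore form a Boolean algebra, and we let the classes of $\sim$ be its atoms. If $p\in\Pi$, then $p-p_s\mathbf 1\in\Pi$ vanishes at $s$, hence on all of $[s]$. Each class is also the support of an element of $\Pi$. So $\Pi$ is exactly the space of vectors that are constant on classes.

*Step 3: Equivalent indices.* Let $s\sim s'$. By Step 2, $\mathcal R$ contains $n=\mathbf e_s/B_s-\mathbf e_{s'}/B_{s'}$, where the $\mathbf e_s$ are the coordinate vectors. So $R=R_n=(v_s-v_{s'})/\varepsilon$ is holomorphic on $\widetilde Y$. By (3.2), the function

$$B_s^{-1}\log|v_s/U_s|-B_{s'}^{-1}\log|v_{s'}/U_{s'}|+\operatorname{Re}R$$

is constant on $Y^\circ$. Thus $|v_s|^{1/B_s}$ and $|v_{s'}|^{1/B_{s'}}$ are comparable on $Y$ near $0$. On $Y_0$ the function $v_s=v_{s'}$ takes all small values, so $B_s=B_{s'}$. Integrating (3.2) now gives

$$v_s=v_{s'}\,(U_s/U_{s'})\exp(-B_sR)\quad\text{on }\widetilde Y. \tag{3.4}$$

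The multiplicative constant of integration is $1$ by (3.1). In particular $v_s/v_{s'}$ is holomorphic on $\widetilde Y$. It equals $1$ at the points over $Y_0$ where $v_s\neq0$, hence also at $o$.

*Step 4: $Y$ is a graph.* Choose a representative $\bar s$ in each class and put $\xi_{[s]}=v_{\bar s}$. By (3.4), the projection $(\varepsilon,\xi)$ vanishes on $Y$ only at the origin. Its target has dimension $\dim Y$, so it is a finite branched covering. By (3.4),

$$\log(v_s/\xi_{[s]})+B_s(v_s-\xi_{[s]})/\varepsilon=\log(U_s/U_{\bar s}),$$

with the principal logarithm on the left and a fixed branch on the right. If $v$ and $\hat v$ lie over the same point $(\varepsilon,\xi)$ with nonzero coordinates, subtraction gives

$$\frac{B_s}{|\varepsilon|}\,|v_s-\hat v_s|\le\Big(\frac2{|\xi_{[s]}|}+\text{const}\Big)\|v-\hat v\|_\infty .$$

So $v=\hat v$ whenever $|\varepsilon|$ is small enough compared with $\min_C|\xi_C|$. The covering therefore has one sheet. As its target is smooth, it is an isomorphism.

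Let $v=V(\varepsilon,\xi)$ be its inverse. Then (i) and (ii) hold by construction, and (iii) is Step 3. Finally, $V_s/\xi_{[s]}$ and $(V_s-\xi_{[s]})/\varepsilon$ are both holomorphic, so $V_s=\xi_{[s]}(1+O(\varepsilon))$. ∎

## 4. Reconstruction of the Resource

In this section, $m$ and $\tilde m$ are nonconstant step resources on $\mathbb T$ with the same population curve. Let $S$ be the disjoint union of their sets of patches. Since $v/q(v)$ is a unit, (2.8) has the form (3.1), and Lemma 5 applies. If $\Phi$ and $\tilde\Phi$ are the series of Lemma 4, then

$$\Phi(\varepsilon,V)=\tilde\Phi(\varepsilon,V)\quad\text{in }\mathbb C\{\varepsilon,\xi\}. \tag{4.1}$$

For a series in $(\varepsilon,\xi)$, its *initial form* is its nonzero homogeneous part of least degree. We denote this degree by $\operatorname{ord}$, with $\operatorname{ord}0=\infty$.

Let $s\sim s'$. Number the links of $s$ by $1,2$ and those of $s'$ by $3,4$. Let link $j$ have type $\tau_j=(\ell_j,r_j)$ and lead to $s_j$. Put

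$$Q_{ss'}=\frac{Z_{\tau_1}(\varepsilon,V_s,V_{s_1})\,Z_{\tau_2}(\varepsilon,V_s,V_{s_2})}{Z_{\tau_3}(\varepsilon,V_s,V_{s_3})\,Z_{\tau_4}(\varepsilon,V_s,V_{s_4})}.$$

The second argument is $V_s$ in all four factors.

**Lemma 6.** *We have $Q_{ss'}(0)=1$. The series $\Lambda_{ss'}=\log Q_{ss'}$ have the following properties.*

*(i) $\Lambda_{ss'}$ is divisible by a series of the form $\varepsilon+B_s\xi_{[s]}+O(\varepsilon\xi_{[s]})$. In particular, its initial form is never a power of $\varepsilon$ times a polynomial in $\xi$.*

*(ii) $\operatorname{ord}(V_s-V_{s'})=\operatorname{ord}\Lambda_{ss'}+1$.*

*(iii) $\operatorname{ord}(V_s-\xi_{[s]})\ge7$ for all $s$. If neither resource has a gap, then $V_s=\xi_{[s]}$ and all $\Lambda_{ss'}$ vanish.*

*Proof.* Write $V_s=V_{s'}\exp(\varepsilon w)$ with $w\in\mathbb C\{\varepsilon,\xi\}$. Then $V_s-V_{s'}=\varepsilon\xi_{[s]}w\,(1+O(\varepsilon))$. The series $Q_{ss'}$ differs from $U_s/U_{s'}$ by a factor $1+O(V_s-V_{s'})$. Hence Lemma 5(iii) gives

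$$Q_{ss'}=\exp\Big(w\cdot\big(\varepsilon+B_s\xi_{[s]}+O(\varepsilon\xi_{[s]})\big)\Big).$$

This proves $Q_{ss'}(0)=1$, (i) and (ii).

Let $\kappa$ be the least order of the series $\Lambda_{ss'}$. By (ii) and Lemma 5(i), $\operatorname{ord}(V_s-\xi_{[s]})\ge\kappa+1$ for all $s$. Suppose that $\kappa$ is finite. Then replacing each $V_s$ by $\xi_{[s]}$ does not change the initial form of a series $\Lambda_{ss'}$ of order $\kappa$. By Lemma 4, this form does not involve $\varepsilon$ if $\kappa\le5$, or if there are no gaps. Both cases contradict (i). So $\kappa\ge6$, and $\kappa=\infty$ if there are no gaps. ∎

We say that a link of $m$ and a link of $\tilde m$ *match* if they have the same type, start from equivalent patches, and lead to equivalent patches. Two links match if and only if their reversals do.

**Lemma 7.** *Some link of $m$ matches some link of $\tilde m$.*

*Proof.* *Case 1: Neither resource has a gap.* Set $\varepsilon=0$ in (4.1) and differentiate with respect to $\xi_C$. By Lemma 4(iii) and $M'(0)\ne0$, every class contains patches of both resources.

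We claim that the patches of $m$ are not all equivalent. Otherwise $Q_{ss'}(0)=1$ shows that $\zeta(r_1)\zeta(r_2)$ has the same value for every patch of $m$. This value is positive, as we see at a highest patch. So each patch is either higher than both neighbors or lower than both. The two kinds alternate and are equal in number. Multiplying over the patches of each kind gives

$$\prod|\zeta(r)|=\prod\zeta(1/r).$$

Both products run over the jumps of $m$, and $r<1$ is the ratio of heights at the jump. This contradicts (2.3).

Hence some patch $s$ of $m$ has a neighbor in a class $C\ne[s]$. Choose a patch $s'\sim s$ of $\tilde m$. We use $\alpha=\frac13-e(\xi_{[s]})$ and $\beta=\frac13-e(\xi_C)$ as independent coordinates. By (2.2) and (2.4), a direct link with ratio $r$ satisfies $\partial_\beta\log Z_\tau(\varepsilon,\xi_{[s]},\xi_C)=(1+\xi_{[s]})f_r$, where

$$f_r=\frac{c_r}{\sigma\sqrt{\frac23\sigma^3-\sigma^2+\alpha}},\qquad \sigma^2=\frac{\alpha-r^3\beta}{1-r},$$

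and $c_r\neq0$ depends only on $r$. Differentiating $\Lambda_{ss'}=0$ with respect to $\beta$ gives

$$\sum_{j\in\{1,2\},\ s_j\in C}f_{r_j}=\sum_{j\in\{3,4\},\ s_j\in C}f_{r_j}. \tag{4.2}$$

Every branch of the algebraic function $f_r$ is unbounded near a generic point of the line $\alpha=r^3\beta$. For $r'\ne r$, every branch of $f_{r'}$ is bounded there. Indeed, on this line its $\sigma^2$ is a nonzero multiple of $\alpha$, so its radicand is a nonzero polynomial in $\sigma$. By analytic continuation, the $f_r$ with distinct $r$ are linearly independent.

The left sum in (4.2) is not empty, so one of its terms also occurs on the right. The corresponding links match.

*Case 2: One resource, say $m$, has a gap.* Let $s$ be a highest patch among those of $m$ that touch a gap. By Lemma 6(iii), identity (4.1) remains true up to degree $6$ when $V$ is replaced by $\xi$. Compare the coefficients of $\varepsilon^3\xi_{[s]}$ using Lemma 4(iii). Since $\delta'(0)\neq0$, some patch $s'\sim s$ of $\tilde m$ also touches a gap.

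Let $1$ and $3$ be gap links. Then $Q_{ss'}(0)=1$ gives $Z_{\tau_2}(0)=Z_{\tau_4}(0)$. Since $\zeta$ is injective, links $2$ and $4$ are either direct links of the same type or both gap links. In the first case, the linear part of $\Lambda_{ss'}$ is a nonzero multiple of $\xi_{[s_2]}-\xi_{[s_4]}$. It vanishes by Lemma 6(i), so links $2$ and $4$ match.

It remains to treat four gap links. Put

$$y_j=r_j^{-1/2},\qquad \lambda_j=\ell_j^{-6},\qquad \rho_j=(1+y_j)/\ell_j .$$

The pair $(\lambda_j,\rho_j)$ determines $\tau_j$. By the choice of $s$, we have $y_1,y_2\ge1$.

We first compare the types. By Lemma 6(i), $\Lambda_{ss'}$ vanishes on a curve along which all the $\xi_C$ equal one series $\xi(\varepsilon)=-\varepsilon/B_s+\cdots$. On this curve every component of $V$ equals $\xi(\varepsilon)+O(\varepsilon^7)$. With the local parameter $t=\varepsilon\delta(\xi(\varepsilon))$, formula (2.9) gives

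$$\sum_j\pm\lambda_j(1+\rho_jt)^{-6}+c\,t^6\sum_j\pm\lambda_j^2=O(t^7). \tag{4.3}$$

Here $c\ne0$, and the signs are $+,+,-,-$.

By (4.3), the signed measure with masses $\pm\lambda_j$ at the points $\rho_j$ has vanishing moments of orders $0,\dots,3$. It is supported on at most four points, so it is zero. The first sum in (4.3) therefore vanishes identically, and

$$\lambda_1+\lambda_2=\lambda_3+\lambda_4,\qquad \lambda_1^2+\lambda_2^2=\lambda_3^2+\lambda_4^2 .$$

If $\rho_1\ne\rho_2$, the vanishing of the measure identifies the two pairs of types. If $\rho_1=\rho_2$, all the $\rho_j$ are equal, and the last display does so. After relabeling, $\tau_1=\tau_3$ and $\tau_2=\tau_4$.

We now compare the classes. By (2.9), for a gap link,

$$\log\frac{Z_\tau(\varepsilon,v,v')}{Z_\tau(\varepsilon,v,v'')}=-6\varepsilon^7c_1(v)\big(\delta(v')-\delta(v'')\big)\frac y{\ell^7}\big(1-7\delta(0)\rho\,\varepsilon+\cdots\big)+O(\varepsilon^{13}), \tag{4.4}$$

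where the dots have total degree at least $2$. So $\operatorname{ord}\Lambda_{ss'}\ge8$, and the part of degree $8$ is a nonzero multiple of

$$\varepsilon^7\Big(\frac{y_1}{\ell_1^7}\big(\xi_{[s_1]}-\xi_{[s_3]}\big)+\frac{y_2}{\ell_2^7}\big(\xi_{[s_2]}-\xi_{[s_4]}\big)\Big).$$

It vanishes by Lemma 6(i). If $s_1\sim s_3$, links $1$ and $3$ match. Otherwise $[s_1]=[s_4]\ne[s_2]=[s_3]$ and $y_1/\ell_1^7=y_2/\ell_2^7$.

In this last case, by (4.4) and Lemma 6(iii), the part of degree $9$ is a nonzero multiple of $(\rho_1-\rho_2)\,\varepsilon^8(\xi_{[s_1]}-\xi_{[s_2]})$. Lemma 6(i) gives $\rho_1=\rho_2$, and hence

$$\frac{y_1}{(1+y_1)^7}=\frac{y_2}{(1+y_2)^7}.$$

The function $y/(1+y)^7$ is strictly decreasing on $[1,\infty)$. So $y_1=y_2$ and $\tau_1=\tau_2=\tau_4$. Thus links $1$ and $4$ match. ∎

One matching pair forces all the other links to match.

**Lemma 8.** *The resources $m$ and $\tilde m$ differ by a rotation or a reflection of $\mathbb T$.*

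*Proof.* Lift both resources to $\mathbb R$. After reflections, we may assume that the links of Lemma 7 point to the right. List the patches from left to right as $(s_i)_{i\in\mathbb Z}$ and $(s_i')_{i\in\mathbb Z}$, so that these links start at $s_0$ and $s_0'$. Let $I$ be the set of $i$ for which the links $s_i\to s_{i+1}$ and $s_i'\to s_{i+1}'$ match. It is periodic and contains $0$.

Suppose that $I\ne\mathbb Z$, and let $\{i_0,\dots,i_1-1\}$ be a maximal interval in $I$. For $i_0\le i\le i_1$ we have $s_i\sim s_i'$. Split $Q_{s_is_i'}$ into the quotient of the two left links and the quotient of the two right links. At least one of these pairs matches, so its quotient equals $1$ at the origin. The same then holds for the other quotient. Taking logarithms, we write

$$\Lambda_{s_is_i'}=\Lambda_i^-+\Lambda_i^+ .$$

All these terms come from matching pairs, except $\Lambda_{i_0}^-$ and $\Lambda_{i_1}^+$.

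Consider either exceptional term. Let its links have types $(\ell,r)$ and $(\ell',r')$ and lead to the classes $C$ and $C'$. Since the quotient equals $1$ at the origin, they are either direct links of the same type or both gap links. By Lemma 4 and (4.4), the term is nonzero, and its initial form is a constant multiple of

- $\xi_C-\xi_{C'}$, for direct links;
- $\varepsilon^6$, for gap links with $\ell\ne\ell'$;
- $\varepsilon^7$, for gap links with $\ell=\ell'$ and $r\ne r'$;
- $\varepsilon^7(\xi_C-\xi_{C'})$, for gap links of the same type.

Let $\kappa$ be the least order of $\Lambda_{s_is_i'}$ for $i_0\le i\le i_1$. A term coming from a matching pair is a multiple of some $V_{s_j}-V_{s_j'}$ with $i_0\le j\le i_1$. By Lemma 6(ii), it has order at least $\kappa+1$. Since $i_0<i_1$, each $\Lambda_{s_is_i'}$ contains at most one exceptional term.

It follows that $\kappa$ is finite, and that a series $\Lambda_{s_is_i'}$ of order $\kappa$ has one of the four initial forms above. This contradicts Lemma 6(i).

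Hence $I=\mathbb Z$. The ratios of consecutive heights agree, so $m_{s_i'}=\lambda^2m_{s_i}$ for a single $\lambda>0$. The numbers $B_s$ and $\ell$ also agree, so each patch and gap of $\tilde m$ is $1/\lambda$ times as long as the corresponding one of $m$. Thus $\tilde m(x)=\lambda^2m(\lambda x+c)$ on $\mathbb R$ for some $c$. By Lemma 1 the two resources have the same mean, so $\lambda=1$. ∎

*Proof of Theorem 1.* The even periodic extensions of $m$ and $m^\dagger$ are translates of each other. Hence their population curves agree.

Conversely, suppose that the curves of $m$ and $\tilde m$ agree on an interval. By Lemma 1, they agree for all $\mu$, and $\int m=\int\tilde m$. If one resource is constant, (2.1) shows that the other is the same constant. So we assume that both are nonconstant.

Suppose first that $\tilde m=\chi_E$ with $E$ measurable. We show that $\tilde m\in\mathcal S$ by a Modica–Mortola estimate; a related energy argument appears in [12]. Let $\theta=\theta_{\tilde m,\mu}\le1$. Lemma 4 gives $F_\mu(m)-\int m\le C\sqrt\mu$ for small $\mu$. By (2.1), $\int(\theta')^2\le C/\sqrt\mu$. Put

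$$J(\mu)=\int_\Omega\frac\mu2(\theta')^2+\frac16(\theta-\chi_E)^2(2\theta+\chi_E).$$

Since $\theta$ is a critical point of this functional, $J'(\mu)=\frac12\int(\theta')^2$. Lemma 1 gives $J(0^+)=0$, so $J(\mu)\le C\sqrt\mu$. In particular $\int\theta^3(1-\theta)^2\le6C\sqrt\mu$.

Let $G(u)=\int_0^ut^{3/2}(1-t)\,dt$. By the Cauchy–Schwarz inequality, $G(\theta)$ is bounded in $BV(\Omega)$ as $\mu\to0$. It converges to $G(1)\chi_E$ in $L^1$. Hence $\chi_E\in BV(\Omega)$, which means that $\tilde m\in\mathcal S$.

We may therefore apply Lemma 8 to the even periodic extensions. Since $\bar m$ is even, the extension of $\tilde m$ is $\bar m(\cdot+c)$ for some $c$. This function is even too, so $2c$ is a period of $\bar m$. Thus $c\in L_0\mathbb Z$, and $\tilde m\in\{m,m^\dagger\}$. ∎

## 5. Finitely Many Dispersal Rates

We use the following results of van den Dries and Miller [16] and of Comte, Lion and Rolin [4].

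**Theorem D.** *The structure $\mathbb R_{\rm an,exp}$ is o-minimal. For a semialgebraic family of plane sets, the set of parameters where the area is finite, and the area as a function on that set, are definable in $\mathbb R_{\rm an,exp}$.*

The dimension count below is the one behind Sontag's theorem that $2r+1$ generic experiments suffice for $r$ parameters [15]. His theorem separates the parameters that some experiment can distinguish, and Theorem 1 tells us which parameters these are.

*Proof of Theorem 2.* By rescaling, we may take $L=1$. We parametrize $\mathcal S_N$ by $N$ values and $N-1$ division points. The parameters form a semialgebraic set of dimension $2N-1$.

We first show that $(m,\mu)\mapsto F_\mu(m)$ is definable. On an interval where $m=c$, the sign of $\theta''$ is that of $\theta-c$. So a nonconstant positive solution moves away from $c$ on both sides of a critical point, and it has at most one critical point there. Thus $\theta_{m,\mu}$ consists of at most $2N$ arcs, each constant or strictly monotone.

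The length and the population of a monotone arc with range $(\alpha,\beta)$ are

$$\sqrt\mu\int_\alpha^\beta\frac{u^j\,du}{\sqrt{\frac23u^3-cu^2+h}},\qquad j=0,1.$$

These are definable by Theorem D. Conversely, take a list of positive arcs with the correct lengths, with matching values and slopes, and with zero slope at both ends of $\Omega$. It defines a solution of (1.1), which is $\theta_{m,\mu}$ by Theorem A. So the graph of $F$ is the projection of a definable set.

For $m,\tilde m\in\mathcal S_N$ with $\tilde m\notin\{m,m^\dagger\}$, let

$$T(m,\tilde m)=\{\mu>0:\ F_\mu(m)=F_\mu(\tilde m)\}.$$

By Theorem 1, these are exactly the pairs with different population curves, so they form a definable set. Also by Theorem 1, $T(m,\tilde m)$ contains no interval. By o-minimality and uniform finiteness [6, Ch. 3], these sets are finite, and their sizes are less than some integer $K(N)$. This proves the first statement.

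Now consider the definable set of all $(m,\tilde m,\mu_1,\dots,\mu_{4N-1})$ such that $\tilde m\notin\{m,m^\dagger\}$ and every $\mu_i$ lies in $T(m,\tilde m)$. It has finite fibers over the pairs $(m,\tilde m)$, so its dimension is at most $4N-2$. The same bound holds for its projection to $(0,\infty)^{4N-1}$ and for the closure of that projection [6, Ch. 4]. This closure is a null set, and every tuple outside it determines $\mathcal S_N$. ∎
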